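\documentclass[conference,letterpaper,10pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\def\bb{\boldsymbol\beta}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{fact}{Fact}

\title{A Short Proof of LP Optimality of the\\ Grey-Rankin Bound for Even Length and Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A binary code of block length $n$ is almost-balanced with distance $d \leq n/2$ if the distances between its distinct codewords all lie in $[d, n-d]$. Guruswami and Riazanov proved that for even $n, d$ with $d \geq (n-\sqrt{n})/2 + 1$, the optimum of Delsarte's LP for such codes is the Grey-Rankin value $4d(n-d)/(n-(n-2d)^2)$. We give a short self-contained proof of this theorem, which also allows odd $n$. The inductions and product estimates of the original argument are replaced by completing the square in one quadratic form.

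With a little more calculation, the same method extends the theorem, for even $n$ and $d$, to the whole range $(n-\sqrt{n})/2 < d \leq n/2$ of the Grey-Rankin bound.
\end{abstract}

\section{Introduction}

Delsarte's linear program~\cite{Delsarte} bounds the size of a binary code in terms of the distances allowed between its codewords. Any feasible solution of the dual program gives such a bound. To know that the method can do no better, one also needs a matching primal solution, and these are known in few cases.

One such case concerns \emph{almost-balanced} codes: subsets of $\{0,1\}^n$ in which any two distinct words are at Hamming distance at least $d$ and at most $n-d$. Throughout we take $d \leq n/2$, so that this interval is nonempty. Write $B(n,d)$ for the largest size of such a code, and $B_{LP}(n,d)$ for the optimum of the corresponding LP. For $d > (n-\sqrt{n})/2$ it is classical that
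\begin{equation}
\label{eq:GR}
B(n,d) \leq B_{LP}(n,d) \leq \frac{4d(n-d)}{n-(n-2d)^2}.
\end{equation}
This is the Grey-Rankin bound~\cite{Grey, Rankin}, \cite[Ch.~17]{MS}, usually stated with an extra factor of $2$ for self-complementary codes. Codes attain it only for special parameters~\cite{McGuire}. Nevertheless, the main theorem of Guruswami and Riazanov~\cite[Theorem~1]{GR} says that the second inequality in~\eqref{eq:GR} is an equality whenever $n, d$ are even and $d \geq (n-\sqrt{n})/2+1$.

The difficulty lies in an inequality for the normalized Krawtchouk values $p_s = K_s(d)/\binom{n}{s}$, namely $|p_s| \leq |p_2|$ for $3 \leq s \leq n/2$. In~\cite{GR} it is obtained by applying the triangle inequality to the three-term recurrence. The resulting estimate improves at each step while $s < d$ and deteriorates once $s > d$. The proof therefore needs a separate bound for $p_3$, one induction for each of the two ranges, and a final comparison of the two accumulated products.

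We follow instead a quadratic form in $(p_s, p_{s+1})$, which is non-increasing all the way to $s = n/2$. This gives two results:
\begin{enumerate}
\item A proof of the theorem of~\cite{GR} (Theorem~\ref{thm:main}) from one identity and one comparison of initial terms. It uses that $d$ is even, but not that $n$ is.
\item An extension (Theorem~\ref{thm:full}) to all even $n,d$ with $(n-\sqrt{n})/2 < d \leq n/2$. The first result does not depend on this one.
\end{enumerate}

The dual solution we use is Delsarte's (see~\cite[Ch.~17]{MS}), and the reduction to $|p_s| \leq |p_2|$ is taken from~\cite{GR}. Bounding an oscillating function by a monotone quadratic expression is Sonin's classical method for differential equations~\cite[\S7.31]{Szego}. For Krawtchouk polynomials, Dette~\cite{Dette} derived bounds from sum-of-squares identities, and Krasikov~\cite{Krasikov} from quadratic forms in consecutive values. Lemma~\ref{lem:energy} below is an identity of this kind. Our contribution is its use for this LP, and we claim no priority for the identity itself.

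The numbers $\binom{n}{d}p_s$ are also the eigenvalues of the distance-$d$ Hamming graph. In that setting, the case $d = n/2$ of the inequality appears in~\cite[Theorem~1.2]{BCIM}. Cao et al.~\cite[Lemma~1.6]{CFHYZ} showed by the trace method that $p_2$ is the least of the $p_s$ for even $d$ with $(n-\sqrt{n-1}+1)/2 \leq d \leq n/2$, provided that $n$ is sufficiently large. The argument below needs no such proviso.

\section{Krawtchouk polynomials and the linear programs}

Fix $n$. The values of the Krawtchouk polynomials at an integer $0 \leq x \leq n$ are given by
\[
G(z) = \sum_{s=0}^n K_s(x) z^s = (1-z)^x(1+z)^{n-x}.
\]
In particular $K_s(0) = \binom{n}{s}$, $K_0(x) = 1$, $K_1(x) = n-2x$, and $K_2(x) = \frac12\big((n-2x)^2-n\big)$. We use two standard facts.

\begin{fact}
\label{fact:sym}
$K_{n-s}(x) = (-1)^xK_s(x)$ and $K_s(n-x) = (-1)^sK_s(x)$.
\end{fact}

\begin{fact}
\label{fact:rec}
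For $0 \leq s < n$, with $K_{-1} = 0$,
\[
(s+1)K_{s+1}(x) + (n-s+1)K_{s-1}(x) = (n-2x)K_s(x).
\]
\end{fact}

The first follows by expanding $z^nG(1/z)$ and $G(-z)$, and the second by comparing coefficients in $(1-z^2)G'(z) = (n-2x-nz)G(z)$.

Delsarte's LP for almost-balanced codes has variables $a_0, \dots, a_n \geq 0$, which stand for the distance distribution:
\begin{equation}
\label{BP}
\begin{aligned}
\max\ \ & \textstyle\sum_{k} a_k \\
\text{s.t.}\ \ & \textstyle\sum_{k} a_kK_s(k) \geq 0, \quad 0 \leq s \leq n, \\
& a_0 = 1, \\
& a_k = 0, \quad k \notin \{0\}\cup[d, n-d].
\end{aligned}
\tag{$\mathcal{BP}$}
\end{equation}
Its dual has variables $\beta_0, \dots, \beta_n \geq 0$. With $\bb(x) = \sum_s \beta_sK_s(x)$, it reads
\begin{equation}
\label{BD}
\begin{aligned}
\min\ \ & \bb(0) \\
\text{s.t.}\ \ & \bb(k) \leq 0, \quad k = d, \dots, n-d, \\
& \beta_0 = 1.
\end{aligned}
\tag{$\mathcal{BD}$}
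\end{equation}
Any feasible $a$ and $\beta$ satisfy
\[
\sum_k a_k \leq \sum_s\beta_s\sum_k a_kK_s(k) = \sum_k a_k\bb(k) \leq \bb(0).
\]
So if their objective values agree, both are optimal, and the common value is $B_{LP}(n,d)$.

\section{LP optimum for almost-balanced codes with large distances}

This section proves the theorem of~\cite{GR}, without the assumption that $n$ is even.

\begin{thm}
\label{thm:main}
Let $d$ be even and $\frac{n-\sqrt{n}}{2}+1 \leq d \leq \frac{n}{2}$. Then~\eqref{BP} and~\eqref{BD} have optimal value
\[
B_{LP}(n,d) = \frac{4d(n-d)}{n-(n-2d)^2}.
\]
\end{thm}

Put
\[
m = n-2d, \qquad p_s = \frac{K_s(d)}{\binom{n}{s}}, \qquad \Delta_s = p_{s+1}-p_{s-1}.
\]
The hypothesis on $d$ says that $0 \leq m \leq \sqrt{n}-2$. The first values are $p_0 = 1$, $p_1 = \frac{m}{n} \geq 0$, and $p_2 = \frac{m^2-n}{n(n-1)} < 0$. Dividing Fact~\ref{fact:rec} by $\binom{n}{s}$ gives
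\begin{equation}
\label{eq:rec}
(n-s)p_{s+1} + s\,p_{s-1} = m\,p_s, \qquad 0 \leq s < n.
\end{equation}
Subtracting~\eqref{eq:rec} at $s-1$ from~\eqref{eq:rec} at $s+1$ gives
\begin{equation}
\label{eq:diff}
(n-s-1)\Delta_{s+1} + (s-1)\Delta_{s-1} = m\,\Delta_s
\end{equation}
for $1 \leq s \leq n-2$. (The undefined terms $p_{-1}$ and $\Delta_0$ have coefficient zero and are omitted.)

The key step is the following identity, valid for all $n$ and $d$.

\begin{lem}
\label{lem:energy}
Let $E_s = n^2(p_s^2+p_{s+1}^2) - 2mn\,p_sp_{s+1}$. For $1 \leq s < n$,
\begin{align}
E_s &= (n^2-m^2)p_s^2 + s^2\Delta_s^2, \label{eq:E}\\
E_{s-1}-E_s &= n(n-2s)\Delta_s^2. \label{eq:drop}
\end{align}
In particular, $E_s \leq E_{s-1}$ for $1 \leq s \leq n/2$.
\end{lem}
\begin{IEEEproof}
Complete the square in $p_{s+1}$ and in $p_{s-1}$:
\begin{align*}
E_s &= (n^2-m^2)p_s^2 + (np_{s+1}-mp_s)^2, \\
E_{s-1} &= (n^2-m^2)p_s^2 + (np_{s-1}-mp_s)^2.
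\end{align*}
By~\eqref{eq:rec}, $np_{s+1}-mp_s = s\Delta_s$ and $np_{s-1}-mp_s = -(n-s)\Delta_s$. Both claims follow, as $(n-s)^2-s^2 = n(n-2s)$.
\end{IEEEproof}

\smallskip
Thus $E_3$ controls every $p_s$ with $3 \leq s \leq n/2$, and it remains to estimate this one number.

\begin{lem}
\label{lem:bound}
If $0 \leq m \leq \sqrt{n}-2$, then $|p_s| \leq |p_2|$ for $3 \leq s \leq n/2$.
\end{lem}
\begin{IEEEproof}
We may assume $n \geq 6$. By Lemma~\ref{lem:energy},
\begin{align*}
(n^2-m^2)p_s^2 &\leq E_s \leq E_3 = E_2 - n(n-6)\Delta_3^2 \\
&= (n^2-m^2)p_2^2 + 4\Delta_2^2 - n(n-6)\Delta_3^2.
\end{align*}
So it suffices to show that $n(n-6)\Delta_3^2 \geq 4\Delta_2^2$. Let $\gamma = -\Delta_1/(n-2)$. Then~\eqref{eq:diff} for $s = 1, 2$ reads
\begin{equation}
\label{eq:init}
\Delta_2 = -\gamma m, \qquad (n-3)\Delta_3 = \gamma(n-2-m^2).
\end{equation}
If $m = 0$, then $\Delta_2 = 0$ and we are done. Otherwise $n \geq (m+2)^2 \geq 9$. Hence $n-2-m^2 \geq 4m$ and $(n-3)^2 = n(n-6)+9 \leq 4n(n-6)$, and therefore
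\[
n(n-6)\Delta_3^2 \geq \tfrac14\gamma^2(n-2-m^2)^2 \geq 4\gamma^2m^2 = 4\Delta_2^2,
\]
as required.
\end{IEEEproof}

\smallskip
We can now write down a matching pair of solutions.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For~\eqref{BD}, take $\bb(x) = 1-K_2(x)/K_2(d)$. It is feasible because $K_2(k) \leq K_2(d) < 0$ for $d \leq k \leq n-d$.

For~\eqref{BP}, take $a_0 = 1$, $a_d = -1/p_2 > 0$, and all other $a_k = 0$. Then
\begin{equation}
\label{eq:constraint}
\sum_k a_kK_s(k) = \binom{n}{s}\frac{p_s-p_2}{|p_2|},
\end{equation}
so we need $p_s \geq p_2$ for all $s$. Since $d$ is even, Fact~\ref{fact:sym} gives $p_{n-s} = p_s$, and we may assume $s \leq n/2$. For $s \leq 2$ the inequality holds because $p_0, p_1 \geq 0 > p_2$. For $s \geq 3$ it follows from Lemma~\ref{lem:bound}.

Both solutions have objective value
\[
1-\frac{1}{p_2} = \frac{n^2-m^2}{n-m^2} = \frac{4d(n-d)}{n-(n-2d)^2},
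\]
so both are optimal.
\end{IEEEproof}

\section{LP optimum in the whole Grey-Rankin range}

The bound~\eqref{eq:GR} holds for $0 \leq m < \sqrt{n}$, while Theorem~\ref{thm:main} stops at $m = \sqrt{n}-2$. For even $n$, two more steps of~\eqref{eq:drop} close this gap.

\begin{thm}
\label{thm:full}
Let $n,d$ be even and $\frac{n-\sqrt{n}}{2} < d \leq \frac{n}{2}$. Then $B_{LP}(n,d) = \dfrac{4d(n-d)}{n-(n-2d)^2}$.
\end{thm}

\smallskip
We keep the notation of the previous section. Here $n \geq 4$ and $p_2 < 0$, and the identities \eqref{eq:rec}--\eqref{eq:init} remain valid. It may now happen that $p_3 < p_2$. We therefore use the primal solution of~\cite{GR}, which splits the mass between $d$ and $n-d$, so that only even $s$ matter.

\begin{lem}
\label{lem:full}
Under the assumptions of Theorem~\ref{thm:full}, $p_s \geq p_2$ for every even $s \leq n/2$.
\end{lem}
\begin{IEEEproof}
Let $t = n-2-m^2$. Since $n$ and $m$ are even and $m^2 < n$, the number $t$ is even and nonnegative. Also $\gamma = (1-p_2)/(n-2) > 0$. So~\eqref{eq:init} gives $p_4-p_2 = \Delta_3 \geq 0$, which settles $s = 4$. The cases $s = 0, 2$ are trivial.

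Now let $6 \leq s \leq n/2$, so that $n \geq 12$. By Lemma~\ref{lem:energy},
\[
(n^2-m^2)p_s^2 \leq E_5 \leq E_2 - n(n-8)\Delta_4^2 - n(n-10)\Delta_5^2.
\]
As before, $|p_s| \leq |p_2|$ will follow once we show
\begin{equation}
\label{eq:goal}
n(n-8)\Delta_4^2 + n(n-10)\Delta_5^2 \geq 4\Delta_2^2.
\end{equation}
From~\eqref{eq:diff} for $s = 3$ and~\eqref{eq:init},
\begin{equation}
\label{eq:D4}
(n-4)\Delta_4 = m\Delta_3 - 2\Delta_2 = -\Big(2+\frac{t}{n-3}\Big)\Delta_2.
\end{equation}

\noindent\textbf{Case $t > 0$:} Since $\big(2+\frac{t}{n-3}\big)^2 \geq 4\big(1+\frac{t}{n}\big)$, we get
\[
n(n-8)\Delta_4^2 \geq 4\Delta_2^2\cdot\frac{n(n-8)+t(n-8)}{n(n-8)+16}.
\]
So it is enough that $t(n-8) \geq 16$. For $n \geq 16$ this holds because $t \geq 2$. For $12 \leq n < 16$ we have $m \leq 2$, hence $t \geq 6$, and it holds again.

\smallskip
\noindent\textbf{Case $t = 0$:} Now $n = m^2+2 \geq 12$, so $m \geq 4$. The value $m = 4$ would give $d = 7$, which is odd. Thus $m \geq 6$ and $n \geq 38$. Since $\Delta_3 = 0$, equation~\eqref{eq:diff} for $s = 4$ gives $(n-5)\Delta_5 = m\Delta_4$, whence
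\[
n(n-10)\Delta_5^2 = \Big(1-\frac{25}{(n-5)^2}\Big)m^2\Delta_4^2 \geq 16\Delta_4^2.
\]
The left side of~\eqref{eq:goal} is then at least $(n-4)^2\Delta_4^2$, which equals $4\Delta_2^2$ by~\eqref{eq:D4}.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:full}]
The case $d = n/2$ is part of Theorem~\ref{thm:main}, so let $d < n/2$. The dual solution $1-K_2(x)/K_2(d)$ is feasible as before, with value $1-1/p_2$. Take $a_0 = 1$, $a_d = a_{n-d} = -1/(2p_2)$, and all other $a_k = 0$, which gives the same value.

By Fact~\ref{fact:sym}, the sum $\sum_k a_kK_s(k)$ equals $\binom{n}{s}$ for odd $s$, and equals the right side of~\eqref{eq:constraint} for even $s$. The latter is nonnegative for $s \leq n/2$ by Lemma~\ref{lem:full}. It is also nonnegative for $s > n/2$, because $n-s$ is even and $p_s = p_{n-s}$. So $a$ is feasible, and both solutions are optimal.
\end{IEEEproof}

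\end{document}
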